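# Per-Action Regret Bounds for Sleeping Bandits with Hidden Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for adversarial sleeping bandits are shown the set of active arms in every round. We ask how much of this set they need to see. The learner ranks $K$ arms, at most $A$ of which are active. The first active arm is pulled, and only its name and loss are revealed. We prove that the minimax per-action regret over $T\ge A$ rounds is then $\Theta(\min\{\sqrt{TK},A^{1/3}T^{2/3}\})$. If the name of the *second* active arm is also revealed after the pull, the regret falls to $O(\sqrt{TA\ln(eK/A)})$, the best bound known when the whole set is shown in advance. With a total budget of $N\le T$ queries for additional names, the minimax regret is of order
$$\sqrt{T\min\left\{K,\;A^{2/3}T^{1/3},\;A\sqrt{T/N}\right\}}.$$
This is tight up to a universal constant for $N\le T/\ln^2(eK/A)$, and up to a factor $O(\sqrt{\ln(eK/A)})$ otherwise. In contrast, ordering regret admits no bound of the form $\mathrm{poly}(K)\,T^{1-\delta}$, even with $A/2$ queries in every round.

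## 1 INTRODUCTION

In many applications of multi-armed bandits, the usable arms change over time. The *sleeping bandits* setting (Kleinberg et al., 2010) models this by announcing a set $\mathbb A_t$ of active arms before each decision. Often, however, no such announcement is made. A dispatcher offers a job to drivers one at a time until someone accepts, and a publisher offers an ad slot to networks in the same way. The first acceptance is binding, so the learner never finds out who else would have accepted.

Two notions of regret are common for sleeping arms. *Ordering regret* compares the learner with the best fixed ranking. It can be held to $O(K\sqrt{T\ln K})$ (Kleinberg et al., 2010), although minimizing it is computationally hard (Kanade and Steinke, 2014). *Per-action regret* compares the learner with each arm over that arm's active rounds (Blum and Mansour, 2007). For adversarial losses and adversarial sets of size at most $A$, Nguyen and Mehta (2024) proved per-action bounds of order $\sqrt{TA\ln K}$ and $\sqrt{T\sqrt{AK}}$. Write $\Lambda=\ln(eK/A)$. Their Tsallis-entropy bound $\frac{K^{1-\beta}}{\eta(1-\beta)}+\frac{\eta}{2\beta}TA^\beta$, with $\beta=1-1/(2\Lambda)$, gives $O(\sqrt{TA\Lambda})$. To our knowledge, this is the best existing bound.

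Our work asks whether this nearly $K$-free rate survives when $\mathbb A_t$ is hidden. The algorithms of Nguyen and Mehta suggest the question. They sample an active arm with probability proportional to its weight, and a suitable random ranking does this without seeing $\mathbb A_t$. Their update, however, credits *every active arm* with the learner's loss. When $\mathbb A_t$ is hidden, the learner never sees that one arm is active while it pulls another.

Earlier work on adversarial sleeping bandits reveals the active set before the pull, including work in which its distribution is unknown (Neu and Valko, 2014; Saha et al., 2020). The closest feedback models are cascading and waterfall bandits (Kveton et al., 2015, 2019), where the arms respond stochastically and independently of each other. Chaudhuri and Tewari (2015) obtain $T^{2/3}$ rates for adversarial ranking with feedback on the top item, but their loss is a score of the whole list. Our query budget is analogous to label-efficient prediction (Cesa-Bianchi et al., 2005), with availability queried in place of losses. We know of no earlier bounds on per-action regret with hidden active sets.

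### Overview of Main Results and Techniques

After a pull, we allow the learner to submit a list of arms and be told the first active arm on it. Let $V$ be the minimax per-action regret with $N$ such queries in total, and let
$$D=\min\left\{K,\;A^{2/3}T^{1/3},\;A\sqrt{T/N}\right\},$$
where the last term is infinite if $N=0$.

**Theorem 1.** *For all $2\le A\le\min\{K,T\}$ and $0\le N\le T$,*
$$\tfrac1{128}\sqrt{TD}\;\le\;V\;\le\;100\sqrt{TD}+25\sqrt{TA\Lambda}.$$
*If $N\le T/\Lambda^2$, then $V=\Theta(\sqrt{TD})$.*

**Table 1: Per-action regret, up to universal constants.**

| What is seen of $\mathbb A_t$ | Upper bound | Lower bound |
|---|---|---|
| Everything, in advance (Nguyen and Mehta, 2024) | $\sqrt{TA\Lambda}$ | $\sqrt{TA}$ |
| Pulled arm only (this work) | $\min\{\sqrt{TK},A^{1/3}T^{2/3}\}$ | matching |
| Pulled arm and runner-up (this work) | $\sqrt{TA\Lambda}$ | $\sqrt{TA}$ |
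| Pulled arm and $N$ queries (this work) | $\sqrt{TD}+\sqrt{TA\Lambda}$ | $\sqrt{TD}$ |

The paper proceeds as follows, with complete proofs in the appendix.

- Section 3 gives the upper bounds. They rest on one observation: the regret against an arm is the gain from moving that arm to the front of the ranking. One algorithm template then covers all three feedback models.
- Section 4 gives the lower bound. It hides a correlation between the *availability* of one arm and the *loss* of another.
- Section 5 shows that hiding the active sets makes ordering regret hard even for a computationally unbounded learner.

## 2 PRELIMINARIES

The learner knows $K,A,T$ and $N$. Round $t=1,\dots,T$ has three steps.

1. An adversary, who may know everything that happened in earlier rounds, secretly selects a nonempty set $\mathbb A_t\subseteq[K]$ with $|\mathbb A_t|\le A$ and losses $\ell_{a,t}\in[0,1]$.
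2. The learner submits a ranking $\sigma_t$ of $[K]$. Its first active arm $i_t$ is pulled, and the learner observes $i_t$ and $\hat\ell_t=\ell_{i_t,t}$.
3. The learner may make queries, adaptively, up to a total of $N$ over the game. A *query* is an ordered list of arms. The answer is the first active arm on the list, or "none". No loss is suffered or observed.

With $I_{a,t}=\mathbb 1\{a\in\mathbb A_t\}$, the regret against arm $a$ is
$$R(a)=\sum_{t=1}^T I_{a,t}(\hat\ell_t-\ell_{a,t}).$$
All of our per-action bounds concern the pseudo-regret $\max_a\mathbb E[R(a)]$, and $V$ is its minimax value.

**Notations.** We write $\sigma(\mathbb A)$ for the first element of $\mathbb A$ in the ranking $\sigma$. The *runner-up* is the second active arm in $\sigma_t$, or "none" if there is only one.

**Remark 2.** We assume $2\le A\le\min\{K,T\}$ and $N\le T$, so that $A\le D\le T$. For $T<A$, the regret is $\Theta(T)$ already in standard bandits (Auer et al., 2002).

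## 3 REGRET UPPER BOUNDS

### 3.1 Move-to-Front Sampling

Suppose that some arms are *tracked*, with weights $q_a>0$ that sum to at most one. We form $\sigma_t$ in two independent steps.

- Draw a ranking $\pi$ by sampling the tracked arms without replacement, proportionally to $q$. Append the untracked arms in a fixed order.
- Draw $X$, equal to the tracked arm $a$ with probability $q_a$ and to $\bot$ with the remaining probability. Obtain $\sigma_t$ from $\pi$ by moving $X$ to the front, doing nothing if $X=\bot$.

Let $\mathbb E_t$ denote expectation over these draws and any random queries of the round, given everything before them, including $\mathbb A_t$ and the current losses. Define
$$Y=\pi(\mathbb A_t),\qquad \bar\ell_t=\mathbb E_t[\ell_{Y,t}],\qquad r_{a,t}=I_{a,t}(\bar\ell_t-\ell_{a,t}).$$

**Lemma 3.** *We have $\mathbb E_t[\hat\ell_t]=\bar\ell_t$ and $\sum_{a\text{ tracked}}q_ar_{a,t}=0$. Moreover, $\mathbb E_t[\hat\ell_t\mid X=a]=\bar\ell_t-r_{a,t}$ for every tracked arm $a$.*

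Hence $r_{a,t}$ is the expected regret against $a$ in this round, and
$$\tilde r_{a,t}=\hat\ell_t\left(1-\frac{\mathbb 1\{X=a\}}{q_a}\right)\tag{1}$$
is an unbiased estimate of it that does not use $I_{a,t}$. This is an instance of the fixed-point method for swap regret (Blum and Mansour, 2007; Gordon et al., 2008), since the law of $\pi$ is stationary for the move-to-front chain (Hendricks, 1972).

The variance of (1) can be of order $1/q_a$ even when $a$ is asleep. We can therefore afford it for only a limited number of arms, which we call *heavy*. The other tracked arms are *light* and use estimators based on additional names.

Each tracked arm holds a *slack* $y_a>0$, and each light arm has a rate $\eta_a>0$. For a parameter $B>0$ and $n_t=4T-2(t-1)$, potentials and weights are defined as follows.

| | Potential $F_{a,t}$ | $w_a$ | Weight $q_a$ |
|---|---|---|---|
| Heavy | $n_t/y_a$ | $n_{t+1}/y_a^2$ | $w_a$ |
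| Light | $(4T/B)e^{-\eta_ay_a}$ | $\eta_aF_{a,t}$ | $w_a+\mu$ |

> **Algorithm 1: Slack-MTF.** Parameters: $B>0$, $\gamma\in[0,1]$, $\mu\ge0$.
>
> With probability $\gamma$, round $t$ is a *discovery round*: submit a uniformly random ranking and, if $i_t$ is untracked, admit it to the tracked set. Otherwise the round is *regular*:
>
> 1. Add to all slacks the least $\lambda_t\ge0$ for which $\sum_aq_a\le1$.
> 2. Submit $\sigma_t$, drawn by move-to-front sampling.
> 3. Subtract $\tilde r_{a,t}$ from each slack $y_a$, using (1) for heavy arms.
> 4. Make every light arm with $y_a\le0$ heavy, and raise its slack to $B$.
> 5. Update the levels (Section 3.4 only).

The initial state, the admission rule and the light estimator are specified below. The heavy potential is that of INF (Audibert and Bubeck, 2009), except that its numerator decreases with time. This decrease pays for the variance of (1), much as increasing learning rates produce negative regret terms in Agarwal et al. (2017). As a result, an arm can be made heavy at any time for a one-time charge of $4T/B$.

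The analysis uses four random quantities:

- $\Gamma$ is the initial total potential, plus an arm's new potential each time it is admitted or is changed in Step 5.
- $u_a$ is the number of rounds in which $a$ is active and starts untracked.
- $g_a$ is the total slack granted to $a$ initially, on admission, and in Steps 4 and 5.
- $b_a$ is the sum of $r_{a,t}-\mathbb E_t[\tilde r_{a,t}]$ over the regular rounds in which $a$ is light.

**Lemma 4.** *Suppose that $\mu$ times the number of tracked arms never exceeds $1/2$. Suppose also that, for some $\zeta\ge0$, the estimates for light arms satisfy $\tilde r_{a,t}\le B$, $\mathbb E_t|\tilde r_{a,t}|\le2$ and*
$$\frac{w_a}{\eta_a}\,\mathbb E_t\!\left[e^{\eta_a\tilde r_{a,t}}-1\right]\le q_ar_{a,t}+\zeta I_{a,t}.\tag{2}$$
*Then, for every $a\in[K]$,*
$$\mathbb E[R(a)]\le2\big(\mathbb E[\Gamma]+\zeta AT\big)+\gamma T+\mathbb E[u_a+g_a+b_a].$$

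### 3.2 Observing Only the Pulled Arm

Without queries, all tracked arms are heavy. If $K$ is small, we track every arm. If $K$ is large, we track only the arms found in discovery rounds. An arm that escapes discovery is likely to be rarely active, so the regret against it is small.

**Theorem 5.** *Without queries, a suitable instance of Algorithm 1 guarantees*
$$\max_a\mathbb E[R(a)]\le8\min\{\sqrt{TK},\,A^{1/3}T^{2/3}\}.$$

### 3.3 Observing the Runner-Up

Suppose that the runner-up is revealed after the pull. On the event $X=i_t$, the learner can identify $Y$: it is whichever of $X$ and the runner-up comes first in $\pi$, and it is $X$ if there is no runner-up. For light arms we use
$$\tilde r_{a,t}=\hat\ell_t\,\mathbb 1\{X=i_t\}\,\frac{\mathbb 1\{Y=a\}-\mathbb 1\{X=a\}}{q_a}.\tag{3}$$

**Theorem 6.** *With runner-up feedback, a suitable instance of Algorithm 1 guarantees $\max_a\mathbb E[R(a)]\le26\sqrt{TA\Lambda}$.*

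**Analysis Sketch.** Ordinary importance weighting requires the total weight $W$ of the active arms, which is unknown. However, $X$ is active with probability $W$, and independently $Y$ equals a given active tracked arm $a$ with probability $q_a/W$. The unknown factor cancels. Thus (3) is unbiased, and it vanishes on sleeping arms.

### 3.4 A Budget of Queries

It remains to treat the case $D=A\sqrt{T/N}$. Set
$$\gamma=\mu=0,\qquad\kappa=\frac N{4AT},\qquad B=4\sqrt{TD}+\sqrt{TA\Lambda}.$$
In each round, with probability $\kappa A$ and independently of $(\pi,X)$, the learner runs a *survey*. It puts each arm on a list independently with probability $1/A$. It then queries the list repeatedly, deleting each answer, until it receives "none". The arms returned are *sighted*, so each active arm is sighted with probability exactly $\kappa$ per round. If the budget runs out, the learner plays arbitrarily from then on.

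Light arms use
$$\tilde r_{a,t}=\frac{\ln(1+\eta_ac_{a,t})}{\eta_a}-d_{a,t},\qquad c_{a,t}=\frac{\hat\ell_t\mathbb 1\{a\text{ sighted}\}}{\kappa},\qquad d_{a,t}=\frac{\hat\ell_t\mathbb 1\{X=a=i_t\}}{q_a}.\tag{4}$$
The logarithm comes from the Prod update (Cesa-Bianchi et al., 2007). It charges the variance of $c_{a,t}$ to arm $a$ alone.

Let $J\ge1$ be the least positive integer with $4^J\ge\Lambda$. Level $0$ consists of the heavy arms, and $B_0=B$. For $v=1,\dots,J$, define
$$B_v=B\,(2^{-v}+2^{v-J}),\qquad\eta^{(v)}=\frac{2\cdot4^v}{B_v},\qquad k_{v-1}=(\kappa B)^2e^{-4^{v-1}}.$$
An arm at level $v\ge1$ is light with rate $\eta^{(v)}$. All $K$ arms start at level $J$ with slack $B_J$. In Step 5, each light arm looks for the least $v$ below its current level such that it has been sighted at least $k_v$ times. If there is one, the arm moves to level $v$ and its slack increases by $B_v$.

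**Theorem 7.** *If $D=A\sqrt{T/N}$, this algorithm makes at most $N$ queries and guarantees*
$$\max_a\mathbb E[R(a)]\le100\sqrt{TD}+25\sqrt{TA\Lambda}.$$

**Analysis Sketch.** An arm that stays light for $k$ sightings accumulates noise of order $\sqrt k/\kappa$. About $N/k$ arms can reach $k$ sightings, and making them heavy costs $\sqrt{TN/k}$. These terms balance when $N/k\approx D$. The intermediate levels and Step 4 keep logarithmic factors out of the $\sqrt{TD}$ term.

## 4 A MATCHING LOWER BOUND

**Theorem 8.** *For every learner that makes at most $N$ queries, there is a fixed sequence of active sets and losses on which $\max_a\mathbb E[R(a)]\ge\sqrt{TD}/128$.*

We use one always-active arm, the *hub*, and $d=A-1$ disjoint groups $\mathbb G_1,\dots,\mathbb G_d$ of $m$ *leaves* each. In every round, exactly one leaf $U_j$ of each group is active. The hub has loss $(1+\xi)/2$ with $\xi\in\{-1,1\}$, and every leaf has loss $1/2+\epsilon$. Any remaining arms are never active, and rounds are i.i.d.

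In the neutral environment, $(\xi,U)$ is uniform. For $\theta\in(0,1/2]$ and a function $f$ with values in $[-1,1]$, environment $f$ gives $(\xi,U)$ the density $1+\theta\xi f(U)$ relative to the uniform law. Thus $U$ remains uniform, while $\mathbb E[\xi\mid U]=\theta f(U)$. We write $\mathbb P_0$ and $\mathbb P_f$ for the resulting laws of the learner's random seed and feedback.

For each leaf $a$, let $f_a(U)=\mathbb 1\{a\text{ is active}\}-1/m$. In environment $f_a$, the hub is slightly worse when $a$ is active, but its average loss is unchanged. Let $L$ be the number of rounds in which a leaf is pulled.

**Lemma 9.** $\displaystyle\sum_{a\text{ leaf}}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{f_a})\le\theta^2\left(\frac{\mathbb E_0[L]}m+N\right).$

To detect the correlation, the learner must either spend queries or rank leaves above the hub. The second option causes leaf pulls, which are costly in the neutral environment. Nguyen and Mehta (2024), following Daniely et al. (2015), also play one permanent arm against many transient ones. Their construction hides the loss of a transient arm, whereas here all losses of leaves are known.

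## 5 A LOWER BOUND FOR ORDERING REGRET

The ordering regret is $\max_\sigma\mathbb E\sum_t(\hat\ell_t-\ell_{\sigma(\mathbb A_t),t})$. Theorem 6 shows that one additional name per round suffices for per-action regret. No analogous statement holds for ordering regret.

**Theorem 10.** *Let $m=\lfloor(K-1)/(A-1)\rfloor$ and $Q=(m/4)^{A-1}/K^s$. For every learner that makes at most $s$ queries per round, with no other limit on their total, there is a fixed sequence on which the ordering regret is at least*
$$2^{-A-3}\min\{T,\sqrt{TQ}\}.$$

For fixed $A$ and $s$ and large $T$, this is $\Omega(K^{(A-1-s)/2}\sqrt T)$. For $K=2^A$ and $s\le A/2$, the regret is at least $T/(8K)$ for all $T$ up to $Q=K^{\Omega(\ln K)}$. This excludes every bound $\mathrm{poly}(K)\,T^{1-\delta}$ with constant $\delta>0$.

The proof correlates the hub's loss with a hidden parity of the active leaves. Planted parities are a standard source of statistical query lower bounds (e.g., Feldman et al., 2015).

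## 6 CONCLUSION

Hiding the active sets raises the minimax per-action regret to $\Theta(\min\{\sqrt{TK},A^{1/3}T^{2/3}\})$. Queries do not improve this order until $N$ exceeds $\max\{A^2T/K^2,\,A^{2/3}T^{1/3}\}$. The rate $\sqrt{TD}$ then decreases as $N^{-1/4}$, and one name per round recovers the best known bound for revealed sets.

For $N>T/\Lambda^2$, our bounds differ by at most a factor $O(\sqrt\Lambda)$, which is the gap in the first row of Table 1. We have not proved high-probability bounds or bounds that adapt to an unknown $A$. It would also be interesting to find the rate when all losses are revealed but availability remains hidden.

## A PROOFS FOR SECTION 3

We drop the index $t$ when the round is clear.

### A.1 Proof of Lemma 3

Let $W=\sum_{a\text{ tracked}}I_aq_a$. If $W=0$, then $r_a=0$ for all tracked arms. If $W>0$, generate $\pi$ by sorting independent exponential variables with rates $q_a$. This shows that $\Pr(Y=a)=I_aq_a/W$ for tracked $a$. In both cases,
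$$\sum_{a\text{ tracked}}I_aq_a\ell_a=W\bar\ell,\tag{5}$$
which is the identity $\sum_aq_ar_a=0$.

Given $X=a$, the pulled arm is $a$ if $a$ is active and $Y$ otherwise. Since $X$ and $Y$ are independent,
$$\mathbb E_t[\hat\ell\mid X=a]=I_a\ell_a+(1-I_a)\bar\ell=\bar\ell-r_a.$$
Given $X=\bot$, the expected loss is $\bar\ell$. Averaging over $X$ gives $\mathbb E_t[\hat\ell]=\bar\ell-\sum_aq_ar_a=\bar\ell$. ∎

### A.2 Proof of Lemma 4

Let $\Phi$ be the sum of the potentials of the tracked arms. Put $\lambda_t=0$ in discovery rounds. We follow $\Phi$ through each step of the algorithm.

*Step 1.* Each $w_a$ decreases continuously to zero as the slacks grow, so $\lambda_t$ exists by the assumption on $\mu$. While the slacks are being raised, $\sum_aq_a>1$ and hence $\sum_aw_a\ge1/2$. Since $-\partial F_{a,t}/\partial y_a\ge w_a$, this step reduces $\Phi$ by at least $\lambda_t/2$.

*Step 3.* For a heavy arm, $q_a\le1$ implies $y_a\ge\sqrt{2T}\ge2$. Estimator (1) satisfies
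$$\tilde r_a\le1,\qquad\mathbb E_t[\tilde r_a]=r_a,\qquad\mathbb E_t|\tilde r_a|\le2,\qquad\mathbb E_t[\tilde r_a^2]\le1/q_a.$$
In particular, the slack stays positive. Using $1/(1-x)\le1+x+2x^2$ for $x\le1/2$,
$$\mathbb E_t\left[\frac{n_{t+1}}{y_a-\tilde r_a}\right]\le\frac{n_{t+1}}{y_a}+q_ar_a+\frac{2n_{t+1}}{y_a^3q_a}=\frac{n_{t+1}+2}{y_a}+q_ar_a=F_{a,t}+q_ar_a.$$
For a light arm, the expected increase in potential is the left-hand side of (2). By Lemma 3, Step 3 and the passage from $n_t$ to $n_{t+1}$ together increase $\Phi$ by at most $\zeta A$ in expectation.

*Other changes.* Step 4 replaces a potential of at least $4T/B$ by one of at most $4T/B$. In a discovery round, passing to $n_{t+1}$ cannot increase $\Phi$. All remaining increases are counted in $\Gamma$. Since $\Phi\ge0$ at the end,
$$\mathbb E\sum_t\lambda_t\le2\big(\mathbb E[\Gamma]+\zeta AT\big).$$

Now fix $a$, and let $\mathcal T$ be the set of regular rounds in which it is tracked. The final slack of a tracked arm is positive, so
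$$\sum_{t\in\mathcal T}\tilde r_{a,t}\le g_a+\sum_t\lambda_t.$$
By Lemma 3, the expected regret on $\mathcal T$ is $\mathbb E\sum_{t\in\mathcal T}r_{a,t}=\mathbb E[\sum_{t\in\mathcal T}\tilde r_{a,t}+b_a]$. The other rounds contribute at most $\gamma T+\mathbb E[u_a]$. ∎

We also use two simple facts.

- **Fact 1.** Step 4 grants an arm at most $2B$, because its slack was positive before Step 3 and $\tilde r_a\le B$.
- **Fact 2.** Count the active rounds of $a$ up to and including the first discovery round that pulls it. The expected count is at most $A/\gamma$, because each active round is such a round with conditional probability at least $\gamma/A$.

### A.3 Proof of Theorem 5

Let $M=\min\{K,A^{2/3}T^{1/3}\}$, $B=3\sqrt{TM}$ and $\mu=0$. There are no light arms, so $\zeta=0$ and $b_a=0$.

If $M=K$, set $\gamma=0$ and start with all arms heavy with slack $B$. Then $\Gamma=4TM/B$, $u_a=0$ and $g_a=B$. Lemma 4 gives
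$$\mathbb E[R(a)]\le8TM/B+B\le6\sqrt{TM}.$$

Otherwise, set $\gamma=M/T\le1$, start with no tracked arms, and admit arms as heavy with slack $B$. Then $\mathbb E[\Gamma]\le4TM/B$ and $g_a\le B$. Fact 2 gives $\mathbb E[u_a]\le AT/M=\sqrt{TM}$, and $\gamma T=M\le\sqrt{TM}$. Lemma 4 gives $\mathbb E[R(a)]\le8\sqrt{TM}$. ∎

### A.4 Proof of Theorem 6

If $T<A\Lambda$, the bound exceeds $T$ and holds trivially. Otherwise, set
$$B=\sqrt{TA\Lambda},\qquad\mu=\eta=\frac\Lambda B,\qquad M=\left\lfloor\frac1{2\eta}\right\rfloor,\qquad\gamma=\frac M{2T}.$$
Then $\eta AT=B$, $1/\eta\le B\le T$ and $\eta\le1/2$. The last inequality implies $M\ge1/(4\eta)$.

Start with no tracked arms. Admit arms as light, with rate $\eta$ and slack $B$, and refuse further admissions once $M$ arms are tracked. The condition on $\mu$ in Lemma 4 then holds.

*The estimator.* Since $q_a\ge\eta$, estimator (3) satisfies $|\tilde r_a|\le1/\eta\le B$. It is zero if $a$ is asleep, so suppose that $a$ is active. The event $X=i_t$ is the event that $X$ is active. By independence and (5),
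$$\mathbb E_t[\tilde r_a]=\frac1{q_a}\left(W\bar\ell\cdot\frac{q_a}W-q_a\ell_a\right)=r_a.$$
The estimate is nonzero with probability at most $W\cdot q_a/W+q_a=2q_a$. Hence $\mathbb E_t|\tilde r_a|\le2$ and $\mathbb E_t[\tilde r_a^2]\le2/q_a$. Using $e^x\le1+x+x^2$ for $x\le1$, and $w_a=q_a-\eta$,
$$\frac{w_a}\eta\mathbb E_t[e^{\eta\tilde r_a}-1]\le w_ar_a+2\eta\le q_ar_a+3\eta.$$
So (2) holds with $\zeta=3\eta$, and $b_a=0$.

*The remaining terms.* At most $K$ arms are admitted, so
$$\Gamma\le K\,\frac{4T}Be^{-\Lambda}=\frac{4AT}{eB}\le2B.$$
Fact 1 gives $g_a\le3B$, and $\gamma T=M/2\le B$.

The number of discovery rounds is binomial with mean $M/2$. By Chebyshev's inequality, it exceeds $M$ with probability at most $2/M$. Outside this event no admission is refused, so Fact 2 gives
$$\mathbb E[u_a]\le\frac A\gamma+\frac{2T}M=\frac{2(A+1)T}M\le8\eta(A+1)T\le12B.$$
Lemma 4 yields $\mathbb E[R(a)]\le2(2B+3B)+B+12B+3B=26B$. ∎

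### A.5 Proof of Theorem 7

We have $1/\kappa=4D^2/A$, $D^3\le A^2T$ and $4^J\le4\Lambda$. The parameters therefore satisfy
$$\frac1\kappa\le4\sqrt{TD}\le B,\qquad\frac{AT^2}\kappa=4T^2D^2\le\frac{B^4}{64},\qquad AT\Lambda\le B^2,\tag{6}$$
$$\sum_{v=1}^JB_v\le3B,\qquad\eta^{(v)}\le\frac{2\cdot8^v}B,\qquad\eta^{(v)}\le\frac{2\cdot4^J}B\le\frac{8\Lambda}B.\tag{7}$$
We first analyze the algorithm without the cap on queries. All arms are tracked, so $u_a=0$.

*The estimator.* The survey is independent of $(\pi,X)$, so
$$\mathbb E_t[c_a]=I_a\bar\ell,\qquad\mathbb E_t[d_a]=I_a\ell_a,\qquad\mathbb E_t[d_a^2]\le I_a/q_a.$$
Also $\tilde r_a\le c_a\le1/\kappa\le B$ and $\mathbb E_t|\tilde r_a|\le2$. Since $c_a,d_a\ge0$,
$$e^{\eta_a\tilde r_a}=(1+\eta_ac_a)e^{-\eta_ad_a}\le1+\eta_a(c_a-d_a)+\eta_a^2d_a^2/2.$$
As $w_a=q_a$, the left-hand side of (2) is at most $q_ar_a+\eta_aI_a/2$. By (7), we may take $\zeta=4\Lambda/B$, and then $\zeta AT\le4B$.

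*Bounding $\Gamma$.* The initial potential is
$$K\,\frac{4T}Be^{-2\cdot4^J}\le K\,\frac{4T}Be^{-2\Lambda}\le\frac{AT}B\le B.$$
An arm that enters level $v$ in Step 5 has positive slack beforehand, and so has slack at least $B_v$ afterwards. Its new potential is at most $4T/B$ if $v=0$, and at most $(4T/B)e^{-2\cdot4^v}$ if $v\ge1$.

Let $\Sigma$ be the total number of sightings, so that $\mathbb E[\Sigma]\le\kappa AT$. At most $\Sigma/k_v$ arms enter level $v$ in Step 5. By (6),
$$\mathbb E[\Gamma]\le B+\frac{4T}B\cdot\frac{\kappa AT}{(\kappa B)^2}\Big(e+\sum_{v\ge1}e^{-4^v}\Big)\le B+\frac{12AT^2}{\kappa B^3}\le2B.$$

*Bounding $g_a$.* Levels only decrease, and an arm becomes heavy at most once. By (7) and Fact 1, $g_a\le3B+2B=5B$.

*Bounding $b_a$.* The expectation of $b_a$ equals that of the sum of $c_a-\eta_a^{-1}\ln(1+\eta_ac_a)$ over the rounds in which $a$ is light. Only sightings contribute, and the first contributes at most $1/\kappa\le B$.

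A later sighting at level $v$ contributes at most $\eta^{(v)}/(2\kappa^2)$. Just before it, the arm's sighting count is an integer in $[1,k_{v-1})$, so there are at most $k_{v-1}$ such sightings. By (7),
$$\mathbb E[b_a]\le B+\sum_{v=1}^J\frac{k_{v-1}\eta^{(v)}}{2\kappa^2}\le B+B\sum_{v\ge1}8^ve^{-4^{v-1}}\le6B.$$
Lemma 4 now gives $\mathbb E[R(a)]\le2(2B+4B)+5B+6B=23B$.

*The cap.* A survey uses $1+Z$ queries, where $Z$ is binomial with mean at most one. The number $C_t$ of queries in round $t$ thus satisfies $\mathbb E_t[C_t]\le2\kappa A$ and $\mathbb E_t[C_t^2]\le5\kappa A$. Hence $\sum_t\mathbb E_t[C_t]\le N/2$, and the martingale $\sum_t(C_t-\mathbb E_t[C_t])$ has variance at most $5N/4$.

By Chebyshev's inequality, more than $N$ queries are requested with probability at most $5/N$. Since $|R(a)|\le T$, enforcing the cap adds at most $10T/N\le2B$. The total is $25B$. ∎

## B PROOFS FOR SECTION 4

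Let $S_{j,t}\subseteq\mathbb G_j$ be the set of values of $U_j$ that are consistent with the feedback of round $t$. Let $\bar f_t$ be the average of $f$ over $\prod_jS_{j,t}$, and let $H_t$ indicate that the hub is pulled in round $t$.

**Lemma 11.** *For every $f$, we have $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_f)\le\theta^2\,\mathbb E_0\sum_tH_t\bar f_t^{\,2}$.*

*Proof.* Fix the learner's seed and the feedback before round $t$. The feedback of round $t$ states that certain arms are active and certain others are not. It also gives $\xi$ if the hub is pulled. The values of $(\xi,U)$ that produce a given feedback therefore form a product set $\Xi\times\prod_jS_{j,t}$. Here $\Xi$ is a singleton if $H_t=1$, and $\Xi=\{-1,1\}$ otherwise.

The likelihood ratio of this feedback is thus $1+x$, where $x=\theta H_t\xi\bar f_t$. Under $\mathbb P_0$, the variable $x$ has conditional mean zero, and $|x|\le1/2$. The claim follows from $-\ln(1+x)\le-x+x^2$ and the chain rule for KL divergence. ∎

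### B.1 Proof of Lemma 9

For $a\in\mathbb G_j$, the average of $f_a$ over $\prod_jS_j$ is $\mathbb 1\{a\in S_j\}/|S_j|-1/m$. The squares of these averages, summed over all leaves, equal
$$\Psi=\sum_{j=1}^d\left(\frac1{|S_j|}-\frac1m\right).$$
By Lemma 11, it suffices to show that $\mathbb E_0\sum_tH_t\Psi_t\le\mathbb E_0[L]/m+N$. We follow $\Psi$ through a round, conditionally on the seed and the past.

*The pull.* Let $x_j$ be the fraction of $\mathbb G_j$ ranked below the hub. The hub is pulled with probability $\prod_jx_j$. If this probability is zero, the round contributes nothing. Otherwise, the expectation of $H_t\Psi$ before any query is
$$\Big(\prod_jx_j\Big)\sum_j\frac1m\Big(\frac1{x_j}-1\Big)=\frac1m\sum_j(1-x_j)\prod_{k\ne j}x_k.$$
The last sum is the probability that exactly one active leaf is ranked above the hub. It is at most the probability that a leaf is pulled. Over all rounds, these terms contribute at most $\mathbb E_0[L]/m$.

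*The queries.* Answer each query by inspecting its arms in order until an active one is found. At every stage, $U$ is conditionally uniform on the current product set.

Suppose that the inspected arm lies in $S_j$ and that $|S_j|=h\ge2$. It is active with probability $1/h$, and the expected increase in $\Psi$ is
$$\frac1h\cdot1+\frac{h-1}h\cdot\frac1{h-1}-\frac1h=\frac1h.$$
Every other inspection leaves $\Psi$ unchanged. Hence the total expected increase is at most the expected number of inspections that find an active arm. Each query contains at most one such inspection, so the total is at most $N$. ∎

### B.2 Proof of Theorem 8

Suppose first that $D<2A$. Keep the same $A$ arms active throughout, so that queries carry no information about the losses. Every learner for $A$-armed bandits has regret at least $\frac1{20}\min\{\sqrt{TA},T\}$ on some fixed loss sequence (Auer et al., 2002, Theorem 5.1). Since $T\ge A$, this exceeds $\sqrt{TD}/128$.

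Now suppose that $D\ge2A$, and set
$$m=\lfloor D/A\rfloor\ge2,\qquad\theta=\frac m4\sqrt{D/T},\qquad\epsilon=\theta/8.$$
The construction uses $dm+1\le Am\le K$ arms. We have $\theta\le1/4$ because $D^3\le A^2T$. We also have $d\ge A/2$ and $dm\ge D/4$. The claimed bound equals $\epsilon T/(4m)$.

In the neutral environment, the expected regret against the hub is $\epsilon\,\mathbb E_0[L]$. We may therefore assume that $\mathbb E_0[L]<T/(4m)$. Lemma 9 and $D^2N\le A^2T$ then give
$$\frac1{dm}\sum_a\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{f_a})\le\frac D{64dm}+\frac{mDN}{16dT}\le\frac1{16}+\frac{D^2N}{8A^2T}\le\frac12.$$

For a ranking $\sigma$, let $z_a(\sigma)\in[0,1/m]$ be the probability that leaf $a$ is active and the hub is pulled. It is the same in all environments, because $U$ is always uniform. Put $Z_a=\sum_tz_a(\sigma_t)\in[0,T/m]$. Exactly $d$ leaves are active in each round, so
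$$\frac1{dm}\sum_a\mathbb E_0[Z_a]=\frac{T-\mathbb E_0[L]}m\ge\frac{7T}{8m}.$$
By the Pinsker and Jensen inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_{f_a}$ is at most $1/2$. Hence some leaf $a$ satisfies
$$\mathbb E_{f_a}[Z_a]\ge\left(\frac78-\frac12\right)\frac Tm\ge\frac T{4m}.$$

In environment $f_a$, given any $U$ in which $a$ is active, the hub's expected loss exceeds the loss of $a$ by
$$\frac\theta2\left(1-\frac1m\right)-\epsilon\ge\epsilon.$$
Pulling a leaf causes no regret against $a$. Therefore $\mathbb E_{f_a}[R(a)]\ge\epsilon\,\mathbb E_{f_a}[Z_a]\ge\epsilon T/(4m)$.

In each environment, the sequence is drawn independently of the learner. Some fixed sequence therefore attains the bound. ∎

### B.3 Proof of Theorem 1

The lower bound is Theorem 8. If $D=\min\{K,A^{2/3}T^{1/3}\}$, Theorem 5 gives $V\le8\sqrt{TD}$. Otherwise $D=A\sqrt{T/N}$, and Theorem 7 applies. In that case, $N\le T/\Lambda^2$ implies $A\Lambda\le D$, and hence $V\le125\sqrt{TD}$. ∎

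## C PROOFS FOR SECTION 5

*Proof of Theorem 10.* Use the construction of Section 4 with $\epsilon=0$ and $\theta=\frac14\min\{1,\sqrt{Q/T}\}$. Give the leaves independent uniform signs $\chi(a)$, and let $f_\chi(U)=\prod_j\chi(U_j)$.

*Information.* Under $\mathbb P_0$, the feedback does not depend on $\chi$. For fixed sets $S_j$, the average of $f_\chi$ over $\prod_jS_j$ has second moment $1/\prod_j|S_j|$ with respect to $\chi$.

Fix the seed and the past. A feedback value in which the hub is pulled has $\mathbb P_0$-probability $\prod_j|S_j|/(2m^d)$. Each query has at most $K$ possible answers, since the hub and "none" cannot both be possible answers to the same list. There are thus at most $2K^s$ such feedback values. Lemma 11 gives
$$\mathbb E_\chi\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{f_\chi})\le\frac{\theta^2TK^s}{m^d}\le\frac{4^{-d}}{16}.$$

*Regret.* In environment $f_\chi$, a ranking $\sigma$ has expected loss $\frac12+\frac\theta2\phi_\chi(\sigma)$, where
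$$\phi_\chi(\sigma)=\prod_{j=1}^d\Bigg(\frac1m\sum_{a\in\mathbb G_j\text{ ranked below the hub}}\chi(a)\Bigg)\in[-1,1].$$
For every fixed $\sigma$, we have $\mathbb E_\chi[\phi_\chi(\sigma)]=0$. Hence $\mathbb E_\chi\mathbb E_0\sum_t\phi_\chi(\sigma_t)=0$. By the Pinsker and Jensen inequalities,
$$\mathbb E_\chi\mathbb E_{f_\chi}\sum_t\phi_\chi(\sigma_t)\ge-2T\sqrt{4^{-d}/32}\ge-2^{-d-1}T.$$

Let $\sigma_\chi$ rank below the hub exactly the negative leaves of $\mathbb G_1$ and the positive leaves of the other groups. Then $\mathbb E_\chi[\phi_\chi(\sigma_\chi)]=-2^{-d}$. The average regret against $\sigma_\chi$ is therefore at least
$$\frac\theta2\cdot2^{-d-1}T=2^{-A-3}\min\{T,\sqrt{TQ}\}.$$
Some choice of $\chi$ and some fixed sequence attain at least this average. ∎
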